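# Multi-Agent Online Submodular Coordination Revisited: One Short Proof of Two Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents maximize a changing submodular utility over a sparse network, each must act on its own estimate of what the others are doing. Zhang et al. (2025a) showed that two algorithms, **MA-OSMA** and **MA-OSEA**, nevertheless have dynamic $\frac{1-e^{-c}}{c}$-regret $\widetilde O\big(\sqrt{C_TT/(1-\beta)}\big)$. Here $c$ is the curvature, $C_T$ measures the movement of the maximizers, and $1-\beta$ is the spectral gap. We give a short, self-contained proof of both guarantees, with the algorithms unchanged. The proof measures the errors of decentralization by one linear functional, whose weights are the singleton values of the objective. Coordinate-wise inequalities then replace the smoothness and moment estimates of the original analysis. The smoothness assumption becomes unnecessary, and the network term of **MA-OSMA** improves from order $N^{3/2}$ to order $N^{1/2}$ in the number of agents.

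## 1 Introduction

A team of mobile sensors that follows moving targets must repeatedly decide where each sensor goes next. Two sensors watching the same target are partly redundant, so the team's utility is submodular. It also changes as the targets move. Multi-agent online submodular maximization (MA-OSM) models this task and similar ones in monitoring and mapping.

The online greedy method of Xu et al. (2023) achieves the ratio $\frac1{1+c}$ for MA-OSM on a complete communication graph. Zhang et al. (2025a) raised the ratio to $\frac{1-e^{-c}}c$ and allowed any connected graph. Two features make their proof long. **i) Separate error estimates:** the linearized regret of a round is cut into five pieces, which are bounded using smoothness, moment bounds, Young's inequality and an expansion of the stacked iterates. **ii) Separate analyses:** after developing the surrogate function, the proof uses nine lemmas for the mirror algorithm and nine more for the entropic one. This suggests a question:

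> *Can one elementary estimate control all the errors, for both algorithms at once?*

We show that it can, through three observations. First, the scaled vector $\mathbf m$ of singleton values dominates every sampled gradient. It also bounds the effect of an agent's mistaken beliefs. Every error is therefore controlled by $\langle\mathbf m,\cdot\rangle$, which preserves coordinate-wise inequalities. Second, the $N$ local updates together form one ordinary mirror step. Third, only one agent moves each coordinate, so the disagreement about that coordinate obeys a scalar recursion. Our contributions are as follows.

- We bound the regret of a round by a linear term and a single disagreement term (Theorem 1).
- We prove both regret bounds from this inequality and one common lemma (Theorems 2 and 3). General norms, general mirror maps and varying step sizes are all retained.
- We remove the smoothness assumption and sharpen the bounds (Table 1). One factor $G$ in the printed bound for **MA-OSMA** must read $G^2$, as Appendix A shows.

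| Method | Coefficient of the network term | Smoothness used? | Reference |
|---|---|---|---|
| MA-OSMA | $(4G^2+LDG)N^{3/2}$ | yes | Zhang et al. (2025a), Theorem 3, corrected |
| MA-OSEA | $(4G^2+LDG)N^{3/2}$ | yes | Zhang et al. (2025a), Theorem 5 |
| MA-OSMA | $8G^2N^{1/2}$ | no | Theorem 2 |
| MA-OSEA | $4G^2N^{3/2}$ | no | Theorem 3 |

*Table 1: The two analyses. $G$ bounds the gradients, $L$ is the smoothness constant, and $D$ is the diameter of the feasible region.*

**Related Work.** The closest work is Zhang et al. (2025a), which contains the only earlier proof of these bounds that we know. We keep its outline: linearize, telescope a Bregman potential, and bound the disagreement. The potential is that of Shahrampour and Jadbabaie (2018), and contraction of disagreement is standard in consensus methods (Nedić and Ozdaglar, 2009). The surrogate gradient descends from Filmus and Ward (2014) and Zhang et al. (2022). Uniform mixing is the fixed-share idea of Herbster and Warmuth (1998), which Cesa-Bianchi et al. (2012) analyzed jointly with mirror descent.

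The submodular ingredients also have precedents. The curvature inequality in Appendix B is essentially Vondrák's (2010). We derive it by subtracting a linear function, as in Iyer et al. (2013) and Sviridenko et al. (2017). Hassani et al. (2017) bound second derivatives by the largest singleton value, whereas we keep one weight per coordinate. Block-by-block rounding appears in Rezazadeh and Kia (2020) and Zhang et al. (2025a). We prove each of these facts where it is needed.

Later papers study other algorithms or models. Zhang et al. (2025b) reach the better ratio $1-c/e$ with a different relaxation and Euclidean updates. Du et al. (2026) bound static regret, including under bandit feedback. Wan et al. (2026) give reductions to decentralized convex optimization when each learner has its own continuous reward.

## 2 Preliminaries and Problem Formulation

**Notations.** Inequalities between vectors and the absolute value $|\mathbf x|$ are coordinate-wise. We write $x_a$ or $[\mathbf x]_a$ for a coordinate, $\mathbf 1_{\mathcal A}$ for an indicator vector, and $\mathbf 1$ for the all-ones vector. The norm $\|\cdot\|$ is arbitrary, with dual $\|\cdot\|_*$. We use $0^0=1$.

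**Submodularity and curvature.** For $f:2^{\mathcal V}\to\mathbb R_+$, put $\partial_af(\mathcal R)=f(\mathcal R\cup\{a\})-f(\mathcal R\setminus\{a\})$. Every objective in this paper is normalized ($f(\emptyset)=0$), monotone ($\partial_af\ge0$) and submodular ($\partial_af$ is nonincreasing in $\mathcal R$). It also has curvature at most $c\in[0,1]$ (Conforti and Cornuéjols, 1984), so that

$$(1-c)f(\{a\})\le\partial_af(\mathcal R)\le f(\{a\}).\tag{1}$$

We set $\alpha=\int_0^1e^{c(z-1)}\,dz\ge1-1/e$. This equals $\frac{1-e^{-c}}c$, read as $1$ when $c=0$.

### 2.1 Problem Formulation

There are $N\ge2$ agents on a connected graph. The set $\mathcal V=\{1,\dots,n\}$ is partitioned into nonempty blocks $\mathcal V_1,\dots,\mathcal V_N$. In round $t\le T$, agent $i$ plays $a_{t,i}\in\mathcal V_i$. It may then query $\partial_af_t$ for $a\in\mathcal V_i$ and communicate with its neighbors. The objectives $f_1,\dots,f_T$ are fixed in advance and unknown to the agents.

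A set is *feasible* if it meets each block at most once. Let $\mathcal A_t^*$ maximize $f_t$ among feasible sets. The dynamic $\alpha$-regret is

$$\mathbf{Reg}^d_\alpha(T)=\sum_{t=1}^T\Big(\alpha f_t(\mathcal A_t^*)-f_t(\{a_{t,1},\dots,a_{t,N}\})\Big).$$

Put $\delta_t=|\mathcal A_{t+1}^*\,\Delta\,\mathcal A_t^*|$ and $C_T=\sum_{t\le T}\delta_t$, where $\mathcal A_{T+1}^*=\mathcal A_T^*$.

The relaxed feasible region is
$$\mathcal C=\Big\{\mathbf x\ge\mathbf 0:\ \sum_{a\in\mathcal V_i}x_a\le1\text{ for all }i\Big\}.$$
The *splice* of $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^n$ is the vector that agrees with $\mathbf x_i$ on $\mathcal V_i$ for each $i$. A splice of points of $\mathcal C$ lies in $\mathcal C$.

## 3 Multi-linear Extension and its Properties

Write $\mathcal R\sim\mathbf x$ when $\mathcal R$ contains each $a$ independently with probability $x_a$. The multi-linear extension of $f$ is $F(\mathbf x)=\mathbb E_{\mathcal R\sim\mathbf x}f(\mathcal R)$ (Calinescu et al., 2011). It is affine in each coordinate, so $\partial_aF(\mathbf x)=\mathbb E_{\mathcal R\sim\mathbf x}\partial_af(\mathcal R)$.

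### 3.1 Dominating the Surrogate Gradient

**Definition 1.** The *surrogate gradient*, denoted $\nabla F^s$ by Zhang et al. (2025a), and the *singleton vector* are

$$\mathbf h(\mathbf x)=\int_0^1e^{c(z-1)}\nabla F(z\mathbf x)\,dz,\qquad\mathbf m=\alpha\big(f(\{a\})\big)_{a\in\mathcal V}.$$

To estimate $\mathbf h(\mathbf x)$, draw $z\in[0,1]$ with density $e^{c(z-1)}/\alpha$, draw $\mathcal R\sim z\mathbf x$, and set $\widetilde{\mathbf h}(\mathbf x)=\alpha(\partial_af(\mathcal R))_{a\in\mathcal V}$. By construction and (1),

$$\mathbb E\,\widetilde{\mathbf h}(\mathbf x)=\mathbf h(\mathbf x),\qquad\mathbf 0\le\widetilde{\mathbf h}(\mathbf x)\le\mathbf m=\widetilde{\mathbf h}(\mathbf 0).\tag{2}$$

### 3.2 Linearizing under Disagreement

The following theorem accounts for curvature, rounding and inconsistent beliefs together.

**Theorem 1** (Proof in Appendix B). *Let $\mathbf x_1,\dots,\mathbf x_N\in\mathcal C$ have mean $\bar{\mathbf x}$, and put $\mathbf d=\sum_i|\mathbf x_i-\bar{\mathbf x}|$. Let $\mathbf g$ be the splice of $\widetilde{\mathbf h}(\mathbf x_1),\dots,\widetilde{\mathbf h}(\mathbf x_N)$. Let $a_i\in\mathcal V_i$ be independent random actions with $\Pr(a_i=a)\ge[\mathbf x_i]_a$ for all $a\in\mathcal V_i$. Then every feasible $\mathcal A$ satisfies*

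$$\alpha f(\mathcal A)-\mathbb Ef(\{a_1,\dots,a_N\})\le\mathbb E\langle\mathbf g,\mathbf 1_{\mathcal A}-\bar{\mathbf x}\rangle+\tfrac95\langle\mathbf m,\mathbf d\rangle.$$

**Remark 1.** This is the only estimate in the analysis that holds just in expectation. All later estimates hold for every outcome of the sampling.

## 4 Methodology

Both algorithms of Zhang et al. (2025a) are instances of the following scheme. It uses a weight matrix $\mathbf W=[w_{ij}]$, a mixing parameter $\gamma\in[0,1]$, and step sizes $\eta_1\ge\eta_2\ge\dots>0$. It also uses a separable convex function $\phi(\mathbf x)=\sum_a\psi(x_a)$, with Bregman divergence
$$\mathcal D_\phi(\mathbf x,\mathbf y)=\phi(\mathbf x)-\phi(\mathbf y)-\langle\nabla\phi(\mathbf y),\mathbf x-\mathbf y\rangle.$$

> **Algorithm 1** (Zhang et al., 2025a). Let $\mathbf x_{1,i}=\mathbf 1_{\mathcal V_i}/|\mathcal V_i|$. In round $t$, each agent $i$ does the following.
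>
> 1. Independently play $a_{t,i}=a\in\mathcal V_i$ with probability proportional to $[\mathbf x_{t,i}]_a$.
> 2. Form $\mathbf y_{t,i}=(1-\gamma)\sum_jw_{ij}\mathbf x_{t,j}+\frac\gamma n\mathbf 1$.
> 3. Sample block $\mathcal V_i$ of $\widetilde{\mathbf h}_t(\mathbf x_{t,i})$. These $N$ blocks make up a vector $\mathbf g_t$.
> 4. Let $\mathbf x_{t+1,i}$ minimize $\mathcal D_\phi(\mathbf x,\mathbf y_{t,i})-\eta_t\sum_{a\in\mathcal V_i}[\mathbf g_t]_ax_a$ over those $\mathbf x\in\mathcal C$ that agree with $\mathbf y_{t,i}$ outside $\mathcal V_i$.

All iterates lie in $\mathcal C$, because $\mathcal C$ is convex and contains $\mathbf 1/n$.

**Assumption 1.** $\mathbf W$ is nonnegative, symmetric and doubly stochastic, and its off-diagonal entries are supported on the graph. Its second largest eigenvalue magnitude is $\beta<1$.

**Assumption 2.** The singleton vector of $f_t$ satisfies $\|\mathbf m_t\|_*\le G$ for every $t$.

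**Remark 2.** Zhang et al. (2025a) assume that $\mathbb E\|\widetilde{\mathbf h}_t(\mathbf x)\|_*^2\le G^2$ for all $\mathbf x\in[0,1]^n$ and that $\mathbf h_t$ is $L$-Lipschitz. By (2), Assumption 2 is their first condition at the single point $\mathbf x=\mathbf 0$. We do not use the second.

The network enters the bounds through
$$\Sigma_T(\rho)=\sum_{t=1}^T\sum_{\tau=1}^t\rho^{t-\tau}\eta_\tau\ \ge\ \sum_{t=1}^T\eta_t.$$

### 4.1 Multi-Agent Online Surrogate Mirror Ascent

**MA-OSMA** is Algorithm 1 with $\gamma=0$. The conditions on $\phi$ are those of the original theorem.

**Assumption 3.** On $[0,1]^n$, the function $\phi$ is differentiable and $1$-strongly convex with respect to $\|\cdot\|$. The divergence $\mathcal D_\phi$ is $K$-Lipschitz in its first argument and convex in its second.

**Theorem 2** (Proof in Appendix C). *Let $R^2=\sup_{\mathbf x,\mathbf y\in\mathcal C}\mathcal D_\phi(\mathbf x,\mathbf y)$, and suppose $\|\mathbf x\|\le C_2\|\mathbf x\|_1$ on $[0,1]^n$. Under Assumptions 1–3, **MA-OSMA** satisfies*

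$$\mathbb E\,\mathbf{Reg}^d_\alpha(T)\le8\sqrt N\,G^2\,\Sigma_T(\beta)+\frac{NR^2}{\eta_T}+KNC_2\sum_{t=1}^T\frac{\delta_t}{\eta_t}.$$

**Remark 3.** Theorem 3 of Zhang et al. (2025a), with $4G$ corrected to $4G^2$, gives the bound

$$(4G^2+LDG)N^{3/2}\Sigma_T(\beta)+\frac{NR^2}{\eta_{T+1}}+KNC_2\sum_{t=1}^T\frac{\delta_t}{\eta_{t+1}}+\frac{NG}2\sum_{t=1}^T\eta_t.\tag{3}$$

Theorem 2 implies (3) term by term, since $8\sqrt N\le4N^{3/2}$. When $G\le1$, it also implies the inequality exactly as printed.

**Remark 4.** For a constant step size $\eta$, we have $\Sigma_T(\beta)\le\eta T/(1-\beta)$. The choice $\eta=\sqrt{(1-\beta)(1+C_T)/T}$ thus gives regret $O\big(\sqrt{(1+C_T)T/(1-\beta)}\big)$.

### 4.2 Projection-free Multi-Agent Online Surrogate Entropic Ascent

**MA-OSEA** takes $\gamma\in(0,1]$ and $\psi(x)=x\log x$. It carries out Line 4 by the formula

$$[\mathbf x_{t+1,i}]_a=\frac{[\mathbf y_{t,i}]_a\,e^{\eta_t[\mathbf g_t]_a}}{\max\big\{1,\ \sum_{b\in\mathcal V_i}[\mathbf y_{t,i}]_b\,e^{\eta_t[\mathbf g_t]_b}\big\}},\qquad a\in\mathcal V_i.\tag{4}$$

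**Theorem 3** (Proof in Appendix D). *Under Assumptions 1 and 2 with $\|\cdot\|=\|\cdot\|_1$, **MA-OSEA** satisfies*

$$\mathbb E\,\mathbf{Reg}^d_\alpha(T)\le4N^{3/2}G^2\,\Sigma_T(\beta-\beta\gamma)+N\log\frac n\gamma\,\Big(\frac N{\eta_T}+\sum_{t=1}^T\frac{\delta_t}{\eta_t}\Big)+\sum_{t=1}^T\frac{2N^2\gamma}{\eta_t}.$$

**Remark 5.** This implies Theorem 5 of Zhang et al. (2025a) as printed. That bound has $\eta_{T+1},\eta_{t+1}$ in the middle term, and it contains the further terms $LDGN^{3/2}\Sigma_T(\beta-\beta\gamma)$, $\frac{NG}2\sum_t\eta_t$ and $GD\gamma$. With $\gamma=T^{-2}$ and the step size of Remark 4, the regret is $\widetilde O\big(\sqrt{(1+C_T)T/(1-\beta)}\big)$.

## 5 Conclusions and Future Work

Once errors are weighted by singleton values, both regret bounds follow from one linearization, one mirror step and one scalar recursion. The matrix $\mathbf W$ is used only to average and to contract disagreement, so time-varying networks are a natural next case. We have not determined the optimal dependence on $N$.

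## References

- G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
- N. Cesa-Bianchi, P. Gaillard, G. Lugosi, G. Stoltz. Mirror descent meets fixed share (and feels no regret). *NeurIPS*, 2012.
- M. Conforti, G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm. *Discrete Appl. Math.*, 1984.
- B. Du, C. Liu, D. Zhu, L. Ye, D. Sun. Distributed online bandit submodular maximization with bounded sampling violations. arXiv:2607.00680, 2026.
- Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.
- H. Hassani, M. Soltanolkotabi, A. Karbasi. Gradient methods for submodular maximization. *NeurIPS*, 2017.
- M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- R. Iyer, S. Jegelka, J. Bilmes. Curvature and optimal algorithms for learning and minimizing submodular functions. *NeurIPS*, 2013.
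- A. Nedić, A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Autom. Control*, 2009.
- N. Rezazadeh, S. Kia. Multi-agent maximization of a monotone submodular function via maximum consensus. arXiv:2011.14499, 2020.
- S. Shahrampour, A. Jadbabaie. Distributed online optimization in dynamic environments using mirror descent. *IEEE Trans. Autom. Control*, 2018.
- M. Sviridenko, J. Vondrák, J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.
- J. Vondrák. Submodularity and curvature: the optimal algorithm. *RIMS Kôkyûroku Bessatsu* B23, 2010.
- Y. Wan, Y. Shen, D. Yu, B. Xue, M. Song. Improved approximate regret for decentralized online continuous submodular maximization via reductions. arXiv:2602.09502, 2026.
- Z. Xu, H. Zhou, V. Tzoumas. Online submodular coordination with bounded tracking regret. *IEEE Robot. Autom. Lett.*, 2023.
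- Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. *ICML*, 2022.
- Q. Zhang, Z. Wan, Y. Yang, L. Shen, D. Tao. Near-optimal online learning for multi-agent submodular coordination: tight approximation and communication efficiency. *ICLR*, 2025a. arXiv:2502.05028.
- Q. Zhang, Y. Sun, C. Jin, X. Zhang, Y. Shu, P. Zhao, L. Shen, D. Tao. Effective policy learning for multi-agent online coordination beyond submodular objectives. arXiv:2509.22596, 2025b.

## A Additional Discussions

This appendix explains how we read the original statements. The proofs do not depend on it.

**The factor $G^2$.** With $4G$ in place of $4G^2$, the bound (3) is false. Take $T=1$, the Euclidean mirror map, and blocks $\{1,2\}$ and $\{3\}$. Let $f_1$ be additive with weights $(3\lambda,\lambda,\lambda)$. Then $\alpha=1$, $L=0$ and $G=\sqrt{11}\,\lambda$, and the expected regret is $\lambda$. For $\eta_1=\eta_2=\lambda^{-1/2}$, the printed bound is $O(\sqrt\lambda)$ as $\lambda\to\infty$.

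**Implicit conditions.** The original telescoping argument uses nonincreasing step sizes. This condition cannot simply be dropped: in the example above, (3) tends to zero as $\eta_1\to0$ and $\eta_2\to\infty$. The condition $N\ge2$ is needed for $\beta$ to be defined.

**Two misprints.** In the original convexity assumption, the weights belong outside the divergence. In Line 9 of the original **MA-OSEA**, the vectors being averaged are the mixed ones. In both cases we follow the version used in the original proofs.

## B Proof of Theorem 1

Write $\mathbf u=\mathbf 1_{\mathcal A}$.

**Curvature.** Let $\ell(\mathcal S)=(1-c)\sum_{a\in\mathcal S}f(\{a\})$ and $f_0=f-\ell$. The function $f_0$ is submodular, and it is monotone by (1). Subadditivity of $f$ gives $f_0\le cf$. Hence, for every $\mathcal R$,

$$f_0(\mathcal A)\le f_0(\mathcal A\cup\mathcal R)\le cf(\mathcal R)+\sum_{a\in\mathcal A}\partial_af_0(\mathcal R).$$

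Adding $\ell(\mathcal A)$ gives $f(\mathcal A)\le cf(\mathcal R)+\sum_{a\in\mathcal A}\partial_af(\mathcal R)$. Averaging over $\mathcal R\sim z\bar{\mathbf x}$ yields

$$f(\mathcal A)\le cF(z\bar{\mathbf x})+\frac d{dz}F(z\bar{\mathbf x})+\langle\nabla F(z\bar{\mathbf x}),\mathbf u-\bar{\mathbf x}\rangle.$$

Multiply by $e^{c(z-1)}$ and integrate over $[0,1]$. The first two terms on the right become the derivative of $e^{c(z-1)}F(z\bar{\mathbf x})$, so

$$\alpha f(\mathcal A)\le F(\bar{\mathbf x})+\langle\mathbf h(\bar{\mathbf x}),\mathbf u-\bar{\mathbf x}\rangle.\tag{5}$$

**Beliefs.** By (1), $0\le\partial_bF\le f(\{b\})$. The derivative $\partial_a\partial_bF$ is the change in $\partial_bF$ as $x_a$ goes from $0$ to $1$. By submodularity it therefore lies in $[-f(\{b\}),0]$, and consequently $\partial_bh_a\in[-m_b,0]$.

Fix $i$ and consider the function $\mathbf x\mapsto\sum_{a\in\mathcal V_i}(u_a-\bar x_a)h_a(\mathbf x)$. Both $\mathbf u$ and $\bar{\mathbf x}$ have mass at most one on $\mathcal V_i$, so its $b$-th partial derivative is a difference of two numbers in $[-m_b,0]$. Its values at $\bar{\mathbf x}$ and $\mathbf x_i$ thus differ by at most $\langle\mathbf m,|\mathbf x_i-\bar{\mathbf x}|\rangle$. Summing over $i$ and using (2) gives

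$$\langle\mathbf h(\bar{\mathbf x}),\mathbf u-\bar{\mathbf x}\rangle\le\mathbb E\langle\mathbf g,\mathbf u-\bar{\mathbf x}\rangle+\langle\mathbf m,\mathbf d\rangle.\tag{6}$$

**Rounding.** Let $\mathbf p$ be the splice of the $\mathbf x_i$, and draw $\mathcal R\sim\mathbf p$ independently of the actions. For every $\mathcal U\subseteq\mathcal V\setminus\mathcal V_i$, submodularity and monotonicity give

$$\mathbb Ef\big(\mathcal U\cup(\mathcal R\cap\mathcal V_i)\big)\le f(\mathcal U)+\sum_{a\in\mathcal V_i}p_a\,\partial_af(\mathcal U)\le\mathbb Ef(\mathcal U\cup\{a_i\}).$$

Replacing the blocks of $\mathcal R$ by the actions, one at a time, shows that $F(\mathbf p)\le\mathbb Ef(\{a_1,\dots,a_N\})$.

The vectors $\mathbf x_i-\bar{\mathbf x}$ sum to zero, so

$$|\mathbf x_i-\bar{\mathbf x}|\le\mathbf d/2\quad\text{for every }i.\tag{7}$$

Hence $|\mathbf p-\bar{\mathbf x}|\le\mathbf d/2$. Since $\mathbf 0\le\nabla F\le\mathbf m/\alpha$ and $\alpha>5/8$, we obtain

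$$F(\bar{\mathbf x})\le\mathbb Ef(\{a_1,\dots,a_N\})+\tfrac45\langle\mathbf m,\mathbf d\rangle.$$

Substituting this and (6) into (5) proves the theorem. ∎

## C Proof of Theorem 2

We first prove a lemma that covers both algorithms. Put

$$\mathbf u_t=\mathbf 1_{\mathcal A_t^*},\qquad\rho=(1-\gamma)\beta,\qquad\Sigma=\Sigma_T(\rho),\qquad B=\max_{\mathbf x\in\mathcal C}\|\mathbf x\|.$$

Subadditivity gives the crude bound

$$\mathbf{Reg}^d_\alpha(T)\le\sum_t\langle\mathbf m_t,\mathbf u_t\rangle\le TGB.\tag{8}$$

Let $\mathbf p_t$ and $\mathbf q_t$ be the splices of $(\mathbf x_{t,i})_i$ and $(\mathbf y_{t,i})_i$, and let $\mathbf r_t=\mathbf p_{t+1}-\mathbf q_t$. By separability, the $N$ updates in Line 4 say that $\mathbf p_{t+1}$ minimizes $\mathcal D_\phi(\mathbf x,\mathbf q_t)-\eta_t\langle\mathbf g_t,\mathbf x\rangle$ over $\mathcal C$. The optimality condition is

$$\eta_t\langle\mathbf g_t,\mathbf u-\mathbf p_{t+1}\rangle\le\langle\nabla\phi(\mathbf p_{t+1})-\nabla\phi(\mathbf q_t),\mathbf u-\mathbf p_{t+1}\rangle\quad\text{for all }\mathbf u\in\mathcal C.\tag{9}$$

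Define $\mathbf y_{T+1,i}$ by Line 2 as well.

**Lemma 1.** *In the setting of Theorem 2 or Theorem 3, suppose that constants $\kappa,R>0$ and $\Lambda,\varepsilon\ge0$ satisfy the following for all iterates and all feasible $\mathcal A,\mathcal A'$:*

- **(a)** $\big\||\mathbf r_t|\big\|^2\le\kappa\langle\nabla\phi(\mathbf p_{t+1})-\nabla\phi(\mathbf q_t),\mathbf r_t\rangle$;
- **(b)** $\mathcal D_\phi(\mathbf 1_{\mathcal A},\mathbf y_{t,i})\le R^2$ *and* $\mathcal D_\phi(\mathbf 1_{\mathcal A'},\mathbf y_{t,i})-\mathcal D_\phi(\mathbf 1_{\mathcal A},\mathbf y_{t,i})\le\Lambda|\mathcal A\,\Delta\,\mathcal A'|$;
- **(c)** $\mathcal D_\phi(\mathbf 1_{\mathcal A},\mathbf y_{t+1,i})\le\sum_jw_{ij}\mathcal D_\phi(\mathbf 1_{\mathcal A},\mathbf x_{t+1,j})+\varepsilon$.

*Then, with $M=\frac73\sqrt N\big(\kappa+\frac{2B^2}{NR^2}\big)+\kappa$,*

$$\mathbb E\,\mathbf{Reg}^d_\alpha(T)\le MG^2\Sigma+\frac{NR^2}{\eta_T}+N\sum_{t=1}^T\frac{\Lambda\delta_t+\varepsilon}{\eta_t}+\gamma GT.$$

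*Proof.* By (8), we may assume that $NR^2<TGB\eta_T$. Let $\bar{\mathbf x}_t$ be the mean of the $\mathbf x_{t,i}$, and put $\mathbf d_t=\sum_i|\mathbf x_{t,i}-\bar{\mathbf x}_t|$.

**One round.** Take $\mathbf u=\mathbf q_t$ in (9). Using (a) and $\mathbf 0\le\mathbf g_t\le\mathbf m_t$, we get $\big\||\mathbf r_t|\big\|^2\le\kappa\eta_t\langle\mathbf m_t,|\mathbf r_t|\rangle$. Therefore

$$\big\||\mathbf r_t|\big\|\le\kappa G\eta_t.\tag{10}$$

Line 2 and (7) give $\mathbf p_{t+1}-\bar{\mathbf x}_t\le|\mathbf r_t|+\frac12\mathbf d_t+\frac\gamma n\mathbf 1$. The last vector has norm $\gamma$ in both settings, so

$$\langle\mathbf g_t,\mathbf p_{t+1}-\bar{\mathbf x}_t\rangle\le\kappa G^2\eta_t+\tfrac12\langle\mathbf m_t,\mathbf d_t\rangle+\gamma G.$$

Apply Theorem 1 in each round, conditionally on the earlier rounds. Since $\frac95+\frac12\le\frac73$,

$$\mathbb E\,\mathbf{Reg}^d_\alpha(T)\le\mathbb E\sum_t\langle\mathbf g_t,\mathbf u_t-\mathbf p_{t+1}\rangle+\tfrac73\,\mathbb E\sum_t\langle\mathbf m_t,\mathbf d_t\rangle+\kappa G^2\Sigma+\gamma GT.\tag{11}$$

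**The first sum.** Let $\Phi_t=\sum_i\mathcal D_\phi(\mathbf u_t,\mathbf y_{t,i})\in[0,NR^2]$. The right side of (9) equals $\mathcal D_\phi(\mathbf u,\mathbf q_t)-\mathcal D_\phi(\mathbf u,\mathbf p_{t+1})-\mathcal D_\phi(\mathbf p_{t+1},\mathbf q_t)$. Thus

$$\begin{aligned}\eta_t\langle\mathbf g_t,\mathbf u_t-\mathbf p_{t+1}\rangle&\le\mathcal D_\phi(\mathbf u_t,\mathbf q_t)-\mathcal D_\phi(\mathbf u_t,\mathbf p_{t+1})\\&=\sum_i\big(\mathcal D_\phi(\mathbf u_t,\mathbf y_{t,i})-\mathcal D_\phi(\mathbf u_t,\mathbf x_{t+1,i})\big)\\&\le\Phi_t-\Phi_{t+1}+N(\Lambda\delta_t+\varepsilon).\end{aligned}$$

The equality holds because $\mathbf y_{t,i}$ and $\mathbf x_{t+1,i}$ agree outside $\mathcal V_i$. The last line uses (b), (c) and $\sum_iw_{ij}=1$. Since $1/\eta_t$ is nondecreasing, summation by parts gives

$$\sum_t\langle\mathbf g_t,\mathbf u_t-\mathbf p_{t+1}\rangle\le\frac{NR^2}{\eta_T}+N\sum_t\frac{\Lambda\delta_t+\varepsilon}{\eta_t}.\tag{12}$$

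**The second sum.** For each action $a$, let $[\mathbf s_t]_a$ be the Euclidean distance from $([\mathbf x_{t,i}]_a)_{i\le N}$ to the constant vectors in $\mathbb R^N$. Cauchy–Schwarz gives $\mathbf d_t\le\sqrt N\,\mathbf s_t$.

Line 2 multiplies this distance by at most $\rho$. Line 4 then changes only the entry of the agent who owns $a$, by $[\mathbf r_t]_a$. Initially that entry is the only nonzero one. Hence

$$\mathbf s_1\le\mathbf p_1,\qquad\mathbf s_{t+1}\le\rho\,\mathbf s_t+|\mathbf r_t|.$$

Unroll the recursion, take the inner product with $\mathbf m_t\ge\mathbf 0$, and apply (10):

$$\langle\mathbf m_t,\mathbf d_t\rangle\le\sqrt N\,G\Big(\rho^{t-1}B+\kappa G\sum_{\tau<t}\rho^{t-1-\tau}\eta_\tau\Big).$$

To sum the first term, put $S_t=\sum_{k=0}^{t-1}\rho^k$. Its summands are nonincreasing, so $S_t\ge tS_T/T$ and $\Sigma\ge\eta_T\sum_tS_t\ge\eta_TTS_T/2$. Our assumption $NR^2<TGB\eta_T$ now gives $S_T\le2GB\Sigma/(NR^2)$. Consequently,

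$$\sum_t\langle\mathbf m_t,\mathbf d_t\rangle\le\sqrt N\Big(\frac{2B^2}{NR^2}+\kappa\Big)G^2\Sigma.\tag{13}$$

Inserting (12) and (13) into (11) proves the lemma. ∎

*Proof of Theorem 2.* The quantity
$$\langle\nabla\phi(\mathbf x)-\nabla\phi(\mathbf y),\mathbf x-\mathbf y\rangle=\sum_a(\psi'(x_a)-\psi'(y_a))(x_a-y_a)$$
is unchanged when $\mathbf x,\mathbf y$ are replaced by their coordinate-wise maximum and minimum. These differ by $|\mathbf x-\mathbf y|$, so strong convexity gives (a) with $\kappa=1$.

Condition (b) holds with $\Lambda=KC_2$, since $\|\mathbf 1_{\mathcal A}-\mathbf 1_{\mathcal A'}\|\le C_2|\mathcal A\,\Delta\,\mathcal A'|$ by the triangle inequality. Convexity in the second argument gives (c) with $\varepsilon=0$.

Finally, $\mathcal D_\phi(\mathbf x,\mathbf 0)\ge\|\mathbf x\|^2/2$ gives $R^2\ge B^2/2$. Hence $M\le\frac73\sqrt N(1+\frac4N)+1\le8\sqrt N$, and Lemma 1 with $\gamma=0$ gives the theorem. ∎

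## D Proof of Theorem 3

Here $B=N$. If $\gamma\ge1/32$, the claimed bound is at least
$$\sum_t\big(4N^{3/2}G^2\eta_t+2N^2\gamma/\eta_t\big)\ge TGN$$
by the AM–GM inequality, and (8) suffices. So assume $\gamma<1/32$, and put $\Lambda=\log(n/\gamma)>4$.

**The update.** The vectors $\mathbf y_{t,i}$ and $\mathbf x_{t+1,i}$ are positive, and (4) does satisfy (9). Indeed, let $\lambda_i\ge0$ be the logarithm of the denominator in (4). The right side of (9) minus the left side is $\sum_i\lambda_i\sum_{a\in\mathcal V_i}([\mathbf p_{t+1}]_a-u_a)$. This is nonnegative, because $\lambda_i>0$ only when block $i$ of $\mathbf p_{t+1}$ has mass one.

**Condition (a).** Points of $\mathcal C$ have mass at most $N$. By Cauchy–Schwarz,

$$\langle\nabla\phi(\mathbf p_{t+1})-\nabla\phi(\mathbf q_t),\mathbf r_t\rangle=\int_0^1\sum_a\frac{[\mathbf r_t]_a^2}{[\mathbf q_t+\theta\mathbf r_t]_a}\,d\theta\ge\frac{\|\mathbf r_t\|_1^2}N,$$

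so we may take $\kappa=N$.

**Conditions (b) and (c).** Both follow from the formula

$$\mathcal D_\phi(\mathbf 1_{\mathcal A},\mathbf y)=\sum_{a\in\mathcal A}\Big(\log\frac1{y_a}-1\Big)+\|\mathbf y\|_1.$$

At $\mathbf y=\mathbf y_{t,i}$, each summand lies in $[-1,\Lambda-1]$. This gives (b) with $R^2=N\Lambda$. The formula is convex in $\mathbf y$, and replacing $\mathbf y$ by $(1-\gamma)\mathbf y+\frac\gamma n\mathbf 1$ raises it by at most $\varepsilon=N\log\frac1{1-\gamma}+\gamma$. This gives (c).

**Constants.** Lemma 1 applies with $\frac{2B^2}{NR^2}=\frac2\Lambda\le\frac N4$, so $M\le3N^{3/2}+N$. Since $G\le G^2\eta_t+1/\eta_t$, its last term satisfies $\gamma GT\le\gamma G^2\Sigma+\sum_t\gamma/\eta_t$. The theorem now follows from

$$M+\gamma\le4N^{3/2},\qquad N\varepsilon+\gamma\le\tfrac{32}{31}N^2\gamma+(N+1)\gamma\le2N^2\gamma,$$

both of which hold for $N\ge2$ and $\gamma<1/32$. ∎
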